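# The Group Dantzig Bounds in Stronger Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the two error bounds for the group Dantzig selector can be strengthened. We consider Gaussian regression with known noise level and $s$ active groups among $d\ge s^3$ groups of size $k$. Errors are worst case over designs with any number of rows. Under a group restricted isometry condition ($\delta_{3s}<1/2$), the known $\ell_2$ bound gives an error of order $\sqrt{s(k+\log d)}$ on each single group. One family of examples shows that three rates govern this error. The group Dantzig selector and the group Lasso cannot improve the known rate under any deterministic tuning that keeps the $\ell_2$ bound. The minimax rate is $\sqrt{k+s\log d}$. A polynomial-time estimator attains $\sqrt{k+s\sqrt{k\log d}+s\log d}$. Under the bipartite planted clique conjecture, with $k$ and $d$ polynomially related, no polynomial-time estimator gains a power of $k$ over this. The same statements hold for the $\ell_2$ error under the sparsity oracle condition, with each rate multiplied by $\sqrt s$.

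## 1 INTRODUCTION

A group of variables often stands for one scientific quantity, such as a categorical factor or a component of an additive model. One then wants every group to be estimated well. Liu et al. (2010) introduced the group Dantzig selector and proved two bounds on its total error. The first is an $\ell_2$ bound under a group restricted isometry condition. The second is a block $\ell_1$ bound under their sparsity oracle condition. Once $k\gtrsim\log d$, both have the order of least squares on the true support. Neither prevents the whole error from falling on one group.

Earlier work controls individual groups under other assumptions. Lounici et al. (2011) show that rates of this form are minimax, and they bound the error of each group when all pairs of groups have coherence $O(1/s)$. Mitra and Zhang (2016) debias the group Lasso using a score matrix nearly orthogonal to the other groups. Under restricted isometry alone, we know of no per-group bound better than the $\ell_2$ bound. The closest work is that of Collier and Dalalyan (2019), who estimate the sum of $s$ nonzero Gaussian means in a sequence model. Up to logarithms, they obtain squared error $sk+s^2$ by exhaustive search and $sk+s^2\sqrt k$ by thresholding. They ask whether polynomial time can do better.

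In this paper we settle the corresponding questions for regression. Write $r=2$ for the isometry condition $\delta_{3s}<1/2$ and $r=1$ for the oracle condition. We measure error in the block $\ell_q$-norm, with $q\in[2,\infty]$ for $r=2$ and $q\in[1,2]$ for $r=1$. For $d\ge s^3$, the worst-case error has order
$$\psi(\mu)=s^{1/q}\sqrt k+s^{1/r}\mu .$$
The first term is the known-support rate, and $\mu$ depends on the class of estimators.

| Estimators | $\mu$ | Known-support rate reached, for $(r,q)=(2,\infty)$ or $(1,2)$ |
|---|---|---|
| convex selectors | $\sqrt{k+\log d}$ | for no $k$ |
| polynomial time | $(k\log d)^{1/4}+\sqrt{\log d}$ | $k\gtrsim s^2\log d$ |
| unrestricted | $\sqrt{\log d}$ | $k\gtrsim s\log d$ |

The first row concerns the programs (1) and (2) below with deterministic tuning. When $d<s^{q/r}$, it is restricted to tunings that keep the original bound. The lower bound in the second row holds up to an arbitrarily small power of $k$. It assumes the bipartite planted clique conjecture, with $k$ and $d$ polynomially related. The rows coincide at $q=r$, which is the case treated by Liu et al., and they separate in every stronger norm when groups are large.

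Our contributions are: (i) a family of designs that gives all three lower bounds; (ii) estimators that attain the last two rates on every design in each class; and (iii) as a by-product, exact selection in polynomial time, under the isometry condition, of groups far smaller than the noise level $\sqrt k$.

Section 2 fixes notation. Section 3 presents the example and the lower bounds. Sections 4 and 5 give the polynomial-time estimators for the two conditions. Section 6 concludes.

## 2 BACKGROUND

We observe $y=X\beta+\epsilon$ with $\epsilon\sim N(0,I_n)$; the known noise level is scaled to one. The $j$-th group has columns $X_j$ and coefficients $\beta_j\in\mathbf R^k$. For a set $S$ of groups, $P_S$ projects onto the range of $X_S$, and $X_S^+$ is the pseudoinverse, padded with zero rows. We write $\|\cdot\|$ for the Euclidean or operator norm, and
$$\|\gamma\|_{2,q}=\Big(\sum_j\|\gamma_j\|^q\Big)^{1/q},\qquad L=\log d,\qquad \tau=\sqrt{kL}+L .$$

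**Definition 1.** *The class $\mathcal C_r$ consists of the pairs $(X,\beta)$ in which $\beta$ is supported within an admissible set $F$ of $s$ groups, as follows.*

*For $r=2$, fix $\delta\in(0,1/2)$. We require $\big|\|X\gamma\|^2-\|\gamma\|^2\big|\le\delta\|\gamma\|^2$ whenever $\gamma$ has at most $3s$ nonzero groups. Every $F$ is admissible.*

*For $r=1$, fix $\delta,\theta>0$ with $\delta+\theta<1$. We require $\|X_j\|\le2$ for all $j$. The set $F$ is admissible if*
$$(1-\delta)\|\gamma\|_{2,1}^2\le s\|X\gamma\|^2\ \text{ for $\gamma$ supported on $F$},\qquad \|X_i^TX_j\|\le\theta/s\ \text{ for } i\in F,\ j\notin F .$$

Membership in $\mathcal C_2$ implies the condition $\delta_{1.25s}+\theta_{s,1.25s}<1$ of Liu et al. The class $\mathcal C_1$ expresses their sparsity oracle condition, where the set $M$ in their Definition 5 has at most $s$ groups, as in their proof. Their theorems bound the $\ell_{2,r}$ error on $\mathcal C_r$ by $Cs^{1/r}\sqrt{k+L+\log n}$, where $\log n$ only sets the confidence level. Allowing zero groups inside $F$ is harmless, since a small perturbation of $\beta$ barely changes the law of $y$.

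Throughout, $q$ lies in the range given in Section 1, $d\ge s^3$, and $s$ exceeds a constant. Constants depend only on $\delta$ and $\theta$. These two numbers and $s$ are known. An estimator *attains* $\rho$ if $P(\|\widehat\beta-\beta\|_{2,q}>\rho)\le1/4$ for every $(X,\beta)\in\mathcal C_r$, whatever the value of $n$. Running times count real arithmetic operations.

We use three Gaussian inequalities (Boucheron et al., 2013). For a fixed vector $u$, symmetric matrix $\Delta$ and 1-Lipschitz function $f$, each holds with probability at least $1-2e^{-t}$:
$$|\langle u,\epsilon\rangle|\le\|u\|\sqrt{2t},\qquad |\epsilon^T\Delta\epsilon-\operatorname{tr}\Delta|\le C(\|\Delta\|_F\sqrt t+\|\Delta\|t),\qquad |f(\epsilon)-Ef(\epsilon)|\le\sqrt{2t}.\tag{G}$$
We also use $\operatorname{Var}f(\epsilon)\le1$.

**Lemma 1.** *Let $T$ lie in the union of two admissible sets. With probability at least $1-d^{-3s}$, we have $\|X_T^+\epsilon\|_{2,q}\le C\psi(\sqrt L)$.*

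*Proof.* Every $\gamma$ supported on $T$ satisfies $\|\gamma\|_{2,r}\le Cs^{1/r-1/2}\|X\gamma\|$. This is clear for $r=2$. For $r=1$, let $T\subseteq F\cup F'$, and let $A$ and $B$ be the $\ell_{2,1}$-norms of $\gamma$ on $F$ and on $F'\setminus F$. Then
$$s\|X\gamma\|^2\ge(1-\delta)(A^2+B^2)-2\theta AB\ge\tfrac12(1-\delta-\theta)(A+B)^2.$$
Hence $\|X_T^+\epsilon\|_{2,q}$ is $Cs^{1/r-1/2}$-Lipschitz in $\epsilon$. By (G), it suffices to bound its mean.

For $r=2$, each block norm has mean at most $C\sqrt k$ and variance at most $C$. So the mean is at most $C(s^{1/q}\sqrt k+\sqrt s)$.

For $r=1$, duality gives $\|(X_T^+)^Tz\|^2\le Cs$ whenever $z$ has unit blocks. Averaging over independent uniform blocks gives $\|X_T^+\|_F^2\le Csk$. By Hölder's inequality, the mean is at most $Cs^{1/q}\sqrt k$. □

## 3 THE ANCHORED DESIGN

In our example, many groups are slightly correlated with one pair of groups, so their small errors add up in that pair. Hiding a coefficient behind correlated nuisance variables is a known device for random designs (Cai and Guo, 2017).

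**Definition 2.** *Let $E_1,E_2,\dots$ be $n\times k$ matrices whose columns are together orthonormal, and put $c'=\sqrt{1-c^2}$. A* cell *consists of two* anchors *and any number of further groups:*
$$X_1=\sqrt{1-a^2}\,E_1+aE_2,\qquad X_2=\sqrt{1-a^2}\,E_1-aE_2,\qquad X_j=cE_2+c'E_j\quad(j\ge3).$$
*For $r=2$, take $a^2=1/2$ and $c=\delta/(4\sqrt s)$. For $r=1$, take $a^2=A_0/s$ and $c=\theta/\sqrt{A_0s}$, where $A_0=1+4/\delta$.*

Every group is orthonormal. In both cases
$$c^2s\le1,\qquad cs/a\asymp s^{1/r},\qquad 1/(ac)\asymp s^{1/r}.$$

**Proposition 1.** *Let $X$ be an orthogonal sum of cells and single orthonormal groups. If $\beta$ is supported within the anchors and $s-2$ further groups of one cell, then $(X,\beta)\in\mathcal C_r$.*

*Proof.* For $r=2$, the anchors are orthogonal to each other. Expanding $\|X\gamma\|^2$ bounds the isometry constant of order $3s$ by $c\sqrt{3s}+3sc^2\le\delta$.

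For $r=1$, all pairs other than pairs of anchors have coherence at most $\max(ac,c^2)=\theta/s$. For $\gamma$ supported on the given set, put $A=\|\gamma_1\|+\|\gamma_2\|$ and $B=\sum_{j\ge3}\|\gamma_j\|$. Then
$$\|X\gamma\|^2\ge a^2A^2-2acAB+\frac{c'^2B^2}{s-2}\ge\frac{A_0A^2-2\theta AB+B^2}{s}.$$
The last numerator exceeds $(1-\delta)(A+B)^2$ by at least $4A^2/\delta-4AB+\delta B^2\ge0$. □

### 3.1 Convex selectors

Let $K_1,\dots,K_d\subset\mathbf R^k$ be symmetric compact convex sets with support functions $\phi_j$. They may depend on $X$ but not on $y$. A *convex selector* is any solution of one of the programs
$$\min_b\ \|b\|_{2,1}\quad\text{s.t.}\quad X_j^T(y-Xb)\in K_j\ \text{ for all } j,\tag{1}$$
$$\min_b\ \tfrac12\|y-Xb\|^2+\sum_j\phi_j(b_j).\tag{2}$$
Balls give the group Dantzig selector and the group Lasso, with arbitrary weights. Cubes give the Lasso and the $\ell_\infty$-constrained alternative that Liu et al. discuss. The sparse-group Lasso is also included.

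**Theorem 1.** *(convex lower bound) There is a design $X$ on which every convex selector has one of two defects:*

*(a) for some $\beta$ with $(X,\beta)\in\mathcal C_r$, we have $\|\widehat\beta-\beta\|_{2,\infty}\ge c_0s^{1/r}\sqrt k$ with probability at least $1/3$;*

*(b) for $\beta=0$, we have $\|\widehat\beta\|_{2,1}\ge c_0d\sqrt k$ with probability at least $1/3$.*

*Proof.* Take $\lfloor d/s\rfloor$ cells of $s$ groups each, completed by single groups. Both programs separate over cells. For both, $w=X^T(y-X\widehat\beta)$ satisfies $w_j\in K_j$.

*Case 1: some cell and some unit vector $v$ satisfy $\sum_{j=3}^s\phi_j(v)\ge(s-2)\sqrt k/20$.* We work in this cell and send the signal to infinity, as in Bellec (2018). Let $\Sigma$ be the Gram matrix of the cell, let $z=(-v,v,v,\dots,v)$, and take $\beta=Bz$. For $\zeta\ge0$, direct substitution shows that $\Sigma u=(z_1,z_2,\zeta z_3,\dots,\zeta z_s)$ has the solution
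$$u=(xz_1,xz_2,tz_3,\dots,tz_s),\qquad t=\frac{\zeta+c/a}{c'^2},\qquad x=\frac{1/a+c(s-2)t}{2a}.\tag{3}$$

Fix $\epsilon$. The error $h=\widehat\beta-\beta=\Sigma^{-1}(X^T\epsilon-w)$ stays bounded as $B\to\infty$. We claim that $\langle z_j,w_j\rangle\to\phi_j(z_j)$ for every $j$.

For (2), this follows from the optimality condition $\langle w_j,z_j+h_j/B\rangle=\phi_j(z_j+h_j/B)$. For (1), the objective equals $Bs+\langle z,h\rangle+o(1)$ uniformly on the feasible set. So $w$ asymptotically maximizes $\langle\Sigma^{-1}z,w\rangle$ over $\prod_jK_j$. By (3) with $\zeta=1$, each block of $\Sigma^{-1}z$ is a positive multiple of $z_j$. This proves the claim.

Now take $u$ from (3) with $\zeta=0$. Then
$$\|h_1\|+\|h_2\|\ge-\langle\Sigma u,h\rangle=\langle u,w\rangle-\langle Xu,\epsilon\rangle .$$
The limit of $\langle u,w\rangle$ is at least $(c/a)(s-2)\sqrt k/20$, and $\langle Xu,\epsilon\rangle\le0$ with probability $1/2$. So (a) holds for large $B$.

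*Case 2: there is no such cell.* Take $\beta=0$. Let $J$ be the set of non-anchor groups in cells, so that $|J|\ge d/2$. With $\xi_j=X_j^T\epsilon\sim N(0,I_k)$,
$$\|X_j^TX\widehat\beta\|=\|\xi_j-w_j\|\ge\|\xi_j\|-\phi_j(\xi_j/\|\xi_j\|).$$
By Markov's inequality, the last terms sum over $J$ to at most $|J|\sqrt k/4$ with probability at least $4/5$. The sum $\sum_J\|\xi_j\|$ has mean at least $0.79|J|\sqrt k$ and variance at most $2|J|$. Hence, with probability at least $0.7$,
$$\tfrac14|J|\sqrt k\le\sum_{j\in J}\|X_j^TX\widehat\beta\|\le2\|\widehat\beta\|_{2,1}+2ac|J|\,\|\widehat\beta\|_{2,\infty}.$$
One of the two terms on the right is at least $|J|\sqrt k/8$ with probability at least $0.35$. The first gives (b) and the second gives (a). □

Defect (b) violates the original $\ell_{2,r}$ bound. In either case, no convex selector attains an error smaller in order than $\min(s^{1/r},d^{1/q})\sqrt k$.

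### 3.2 All estimators

From now on we use one cell with $d$ groups. For a set $H$ of $s-2$ non-anchor groups and $u\in\mathbf R^k$, define $\beta^{H,u}$ by
$$\beta_j=u/c'\quad(j\in H),\qquad \beta_2=-\beta_1=\frac{c(s-2)}{2ac'}\,u,$$
with all other groups zero. The anchors cancel the component along $E_2$, so
$$X\beta^{H,u}=\sum_{j\in H}E_ju,\qquad \|\beta_1^{H,u}\|\ge c_1s^{1/r}\|u\| .\tag{4}$$
Suppose an estimator attains $\rho<c_1s^{1/r}\|u\|/2$. Then the test $\|\widehat\beta_1\|>\rho$ distinguishes $0$ from $\beta^{H,u}$, and its two error probabilities sum to at most $1/2$.

**Theorem 2.** *(minimax rate) Some estimator attains $C\psi(\sqrt L)$, and none attains $c_0\psi(\sqrt L)$.*

*Proof.* For the lower bound, fix $u$ with $\|u\|^2=L/6$ and draw $H$ uniformly. Let $N$ be the overlap of two independent copies of $H$. As in Collier et al. (2017), the $\chi^2$-divergence of the resulting mixture from $N(0,I)$ satisfies
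$$1+\chi^2=Ee^{NL/6}\le\Big(1+\frac{s-2}{d-2}\,d^{1/6}\Big)^{s-2}\le\exp(2d^{-1/6}).\tag{5}$$
Here we compared the hypergeometric law with the binomial and used $d\ge s^3$. The total error of every test therefore tends to one as $s\to\infty$. This gives the term $s^{1/r}\sqrt L$.

For the other term, take an orthonormal design and reveal $F$. By Anderson's lemma, the worst-case probability of an error above $\rho$ is at least $P(\|X_F^T\epsilon\|_{2,q}>\rho)$. This tends to one for $\rho=s^{1/q}\sqrt k/2$.

For the upper bound, we use pairwise comparisons in the manner of Lepski (1991). Let $\rho$ be the bound in Lemma 1. Choose an admissible $\widehat F$ such that
$$\|X^+_{\widehat F\cup F'}y-X^+_{\widehat F}y\|_{2,q}\le2\rho\quad\text{for every admissible }F',$$
and output $X^+_{\widehat F}y$. With probability at least $1-d^{-2s}$, the bound of Lemma 1 holds for all sets $F\cup F'$. On this event the true $F$ is an eligible choice. Taking $F'=F$ then shows that the error is at most $3\rho$. □

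### 3.3 Polynomial time

We use the bipartite planted clique conjecture (Brennan and Bresler, 2020) in the following form.

**Assumption 1.** *Fix $\eta>0$. Let $m,k\to\infty$ be polynomially related, with $m_1\le m^{1/2-\eta}$ and $k_1\le k^{1/2-\eta}$. Consider an $m\times k$ matrix of fair bits, and the same matrix with a uniformly random $m_1\times k_1$ submatrix set to one. No randomized polynomial-time test distinguishes the two with total error at most $2/3$ for all large sizes.*

**Theorem 3.** *(computational lower bound) Let $s\to\infty$ with $k$ and $d$ polynomially related. Under Assumption 1, for every $\eta>0$, no randomized polynomial-time estimator attains $s^{1/r}k^{1/4-\eta}$ along this sequence.*

*Proof.* We may assume $\eta\le0.1$. Take $m=d-2$, $m_1=s-2$ and $k_1=\lfloor k^{1/2-\eta}\rfloor$. We turn bits into Gaussians following Ma and Wu (2015).

Put $t_0=3\sqrt{\log(dk)}$ and $\alpha=1/(3t_0)$, and let $\varphi$ be the standard normal density. Let $f_1$ be the density of $N(\alpha,1)$ conditioned on $(-\infty,t_0]$. Since $e^{\alpha t_0}=e^{1/3}$, we have $f_1\le2\varphi$. So $f_0=2\varphi-f_1$ is a density, and both can be sampled by rejection.

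Replace each bit $b$ by a draw from $f_b$. A fair bit becomes exactly $N(0,1)$. A planted bit becomes $N(\alpha,1)$ up to total variation $(dk)^{-2}$. Use the rows as $E_j^Ty$ for $j\ge3$, and fill $E_1^Ty$ and $E_2^Ty$ with fresh noise.

By (4), the null matrix yields the model with $\beta=0$. The planted matrix yields $\beta^{H,u}$ up to total variation $o(1)$, where $\|u\|=\alpha\sqrt{k_1}\gg k^{1/4-\eta}$. The test described after (4) would then contradict Assumption 1. □

The same reduction applies to the sum of the row means. It gives a conditional negative answer, in this parameter range, to the question of Collier and Dalalyan. The next result needs no conjecture and also recovers the logarithmic factor.

**Proposition 2.** *Let $D\ge1$. Draw $H$ uniformly, and let $u$ have entries of equal size with independent random signs and $\|u\|^2=(L/6)\sqrt{k/D}$. Then every polynomial $f$ of degree at most $D$ satisfies*
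$$|E_{\beta^{H,u}}f(y)-E_0f(y)|\le Cd^{-1/12}\sqrt{\operatorname{Var}_0f(y)} .$$

*Proof.* Project the likelihood ratio onto polynomials of degree at most $D$. Its squared norm is $E\sum_{l\le D}(N\langle u,u'\rangle)^l/l!$, where $u'$ is an independent copy of $u$ (Kunisky et al., 2019). Odd moments vanish. For $2i\le D$,
$$E\langle u,u'\rangle^{2i}\le\|u\|^{4i}(2i-1)!!/k^i\le(L/6)^{2i}.$$
The squared norm is thus at most $Ee^{NL/6}$. Now apply (5) and the Cauchy–Schwarz inequality. □

Degree $D\asymp\log d$ is the usual proxy for polynomial time, and it gives $\|u\|\asymp(kL)^{1/4}$.

Our examples have $n=dk$. To reach the regime of many more groups than rows, append an orthogonal block of $d'$ irrelevant groups. For $r=1$, use copies of one orthonormal group. For $r=2$, use a normalized random sign matrix with $O(s(k+\log d'))$ rows (Blumensath and Davies, 2009). The block carries pure noise and both programs separate. So the lower bounds persist, with $d$ counting the original groups.

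## 4 $\ell_\infty$-THEORY

We now attain the polynomial-time rate on $\mathcal C_2$. We modify hard thresholding pursuit (Foucart, 2011) so that it ranks groups by squared norms with the noise mean subtracted. For a set $S$, define
$$M_S=X_S^++X^T(I-P_S),\qquad Q_j(S)=\|(M_Sy)_j\|^2-\|(M_S)_j\|_F^2 .$$
Start from any set of $s$ groups. Replace $S$ by the $s$ groups with the largest scores $Q_j(S)$, and repeat for $\lceil C\log(d+\|y\|)\rceil$ rounds. Output $\widehat\beta=X_S^+y$.

**Theorem 4.** *On $\mathcal C_2$, with probability at least $1-1/d$, we have $\|\widehat\beta-\beta\|_{2,q}\le C\psi(\sqrt\tau)$. If $\beta$ has exactly $s$ nonzero groups, each of norm at least $C'\sqrt\tau$, then the final $S$ equals its support on the same event.*

*Proof.* Given $S$, put $b=\beta-X_S^+X\beta$ and $\bar u=M_SX\beta$. Then $\bar u-\beta=(X^TX-I)b$. Since $(X^TXb)_S=0$, restricted isometry gives $\|b_S\|\le\delta\|b\|$. Hence
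$$\|b\|\le\|\beta_{S^c}\|/\sqrt{1-\delta^2}.\tag{6}$$

**Lemma 2.** *With probability at least $1-1/(2d)$, the following holds for all $|S|=s$ and $1\le|T|\le s$. With $e^2=(|F\setminus S|+|T|)\tau$,*
$$\Big|\sum_{j\in T}Q_j(S)-\|\bar u_T\|^2\Big|\le C(e\|\bar u_T\|+e^2).$$

*Proof.* The matrix $M=(M_S)_T$ has $|T|k$ rows and norm at most $2$. The quantity to be bounded is
$$2\langle M^T\bar u_T,\epsilon\rangle+\|M\epsilon\|^2-\|M\|_F^2 .$$
At most $d^{2i+i'}$ pairs $(S,T)$ have $|F\setminus S|=i$ and $|T|=i'$. Apply (G) with $t=C(i+i')L$ and take a union bound. □

Let $S'$ be the next set, and put $U=F\setminus S'$ and $V=S'\setminus F$. These sets have equal size, so $\sum_UQ_j(S)\le\sum_VQ_j(S)$. Lemma 2 then gives $\|\bar u_U\|\le\|\bar u_V\|+Ce$, where $e^2=(|F\setminus S|+|F\setminus S'|)\tau$.

We have $\beta_V=0$ and $|S\cup S'\cup F|\le3s$. Together with (6), this gives
$$\|\beta_{S'^c}\|\le\sqrt2\,\|(\bar u-\beta)_{U\cup V}\|+Ce\le\sqrt2\,\delta\|b\|+Ce\le\sqrt{2/3}\,\|\beta_{S^c}\|+Ce .\tag{7}$$

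By (G), $\|\beta\|\le\sqrt2\|X\beta\|\le C(\|y\|+\sqrt L)$ with probability at least $1-d^{-2}$. So after the prescribed number of rounds, $\|b\|\le C\sqrt{s\tau}$. Finally, $\widehat\beta-\beta=X_S^+\epsilon-b$. Lemma 1, with a union bound over $S$, proves the first claim.

Under the lower bound on the group norms, $e\le(\|\beta_{S^c}\|+\|\beta_{S'^c}\|)/C'$. For large $C'$, inequality (7) becomes $\|\beta_{S'^c}\|\le0.9\|\beta_{S^c}\|$. The final set then has $\|\beta_{S^c}\|<1$, which forces $S=F$. □

When $k\gtrsim s^2\log d$, every group is estimated to within $O(\sqrt k)$, with no incoherence or minimum signal assumption. This improves the per-group consequence of the $\ell_2$ bound by a factor $\sqrt s$. The selection level $(kL)^{1/4}+\sqrt L$ is known for orthogonal designs (Kolar et al., 2011). Theorem 4 reaches it under restricted isometry.

## 5 $\ell_2$-THEORY

On $\mathcal C_1$ the irrelevant groups may be arbitrarily correlated, so we need an estimator that never selects one. We adapt orthogonal matching pursuit and the exact recovery argument of Tropp (2004).

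Join groups $i$ and $j$ by an edge if $\|X_i^TX_j\|>\theta/s$. Then $F$ is a union of connected components. Start from $S=\emptyset$. While $\max_{j\notin S}Q_j(S)>C_0\tau$, add the whole component of a maximizer to $S$. Output $\widehat\beta=X_S^+y$.

**Theorem 5.** *On $\mathcal C_1$, for a suitable $C_0$ and with probability at least $1-1/d$, we have $S\subseteq F$ and $\|\widehat\beta-\beta\|_{2,q}\le C\psi(\sqrt\tau)$.*

*Proof.* Call $S$ *closed* if it is a union of components contained in $F$. For closed $S$, put
$$b=\beta-X_S^+X\beta,\qquad\omega=\|b\|_{2,1}/s,\qquad g_j=X_j^TXb .$$
We have $g_j=0$ on $S$, and $(1-\delta)s\omega^2\le\|Xb\|^2=\sum_{j\in F}\langle b_j,g_j\rangle$. Therefore
$$\max_{j\in F\setminus S}\|g_j\|\ge(1-\delta)\omega\quad(S\ne F),\qquad\max_{j\notin F}\|g_j\|\le\theta\omega .\tag{8}$$

There may be $2^s$ closed sets. A plain union bound over them would replace $L$ by $s+L$ in the threshold. The next lemma avoids this loss.

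**Lemma 3.** *With probability at least $1-1/(2d)$, for all closed $S$ and all $j\notin S$,*
$$\big|Q_j(S)-\|g_j\|^2\big|\le C\big(\sqrt L(\|g_j\|+\omega)+\tau\big).$$

*Proof.* Write $X_j^T(I-P_S)y=g_j+\xi_j-\zeta$, where $\xi_j=X_j^T\epsilon$ and $\zeta=X_j^TP_S\epsilon$. No edge joins $j$ to $S$, so
$$\|X_j^TP_S\|\le(\theta/s)\sqrt{s/(1-\delta)}\le s^{-1/2}.$$
We apply (G) with $t=CL$ to terms that depend only on $j$, and with $t=C(s+L)$ to terms that also depend on $S$.

*Quadratic terms.* The variable $\|\xi_j\|^2$ is within $C\tau$ of its mean. The remainder is $\|\zeta\|^2-2\langle\xi_j,\zeta\rangle=\epsilon^T\Delta\epsilon$, where $\Delta$ has rank at most $2k$ and norm at most $5/\sqrt s$.

If $s\le k$, its deviation from the mean is at most $C(\tau+\sqrt s)\le C\tau$. If $s>k$, then $\|\zeta\|\le C\sqrt L$, $\|\xi_j\|\le C\sqrt{k+L}$ and $|\operatorname{tr}\Delta|\le10\sqrt k$. These give the same bound.

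*Linear terms.* We have $|\langle g_j,\zeta\rangle|\le C\|g_j\|\sqrt L$. It remains to bound $\langle g_j,\xi_j\rangle$. We do so by expanding $b$ in vectors that do not depend on $S$.

Write $X_F^TX_F=\Sigma_0+\Sigma_1$, where $\Sigma_0$ keeps the blocks inside components. Averaging over independent signs of the components gives $\gamma^T\Sigma_0\gamma\ge(1-\delta)\|\gamma\|_{2,1}^2/s$. Consequently $\|\Sigma_0^{-1}x\|_{2,1}\le s\|x\|_{2,\infty}/(1-\delta)$. So $W=-\Sigma_0^{-1}\Sigma_1$ satisfies
$$\|W\gamma\|_{2,1}\le\vartheta\|\gamma\|_{2,1},\qquad\vartheta=\theta/(1-\delta)<1 .$$

The equations $g_S=0$ say that $b_S=(Wb)_S$, while $b=\beta$ outside $S$. For a sequence $\pi=(i_0,\dots,i_l)$ in $F$, define
$$v_\pi=W_{i_li_{l-1}}\cdots W_{i_1i_0}\beta_{i_0}.$$
By iteration, $b_i$ is the sum of $v_\pi$ over the sequences that end at $i$ and have $i_0\notin S$ and $i_1,\dots,i_l\in S$. Over all endpoints, the norms of the terms of length $l$ sum to at most $\vartheta^l\|\beta_{S^c}\|_{2,1}\le\vartheta^ls\omega$.

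There are at most $d^{l+2}$ pairs $(j,\pi)$ of length $l$. So (G) gives, for all $j$ and $\pi$ at once,
$$|\langle X_j^TX_{i_l}v_\pi,\xi_j\rangle|\le C\sqrt{(l+1)L}\;\|X_j^TX_{i_l}\|\,\|v_\pi\| .\tag{9}$$

Let $\Gamma$ be the component of $j$, and put $g_j^0=X_j^TX_\Gamma\beta_\Gamma$. This vector does not depend on $S$, so $|\langle g_j^0,\xi_j\rangle|\le C\sqrt L\|g_j^0\|$. The difference $g_j-g_j^0=\sum_{i\notin\Gamma}X_j^TX_ib_i$ has norm at most $\theta\omega$. By (9),
$$|\langle g_j-g_j^0,\xi_j\rangle|\le C\theta\omega\sqrt L\sum_{l\ge0}\sqrt{l+1}\,\vartheta^l\le C\omega\sqrt L .$$
Adding the terms proves the lemma. □

For any fixed $\eta>0$, the bound in Lemma 3 is at most $\eta(\|g_j\|^2+\omega^2)+C_\eta\tau$. Since $\theta<1-\delta$, a small $\eta$ and (8) give constants $p_1>p_2>0$ such that
$$\max_{j\in F\setminus S}Q_j(S)\ge p_1\omega^2-C\tau\quad(S\neq F),\qquad\max_{j\notin F}Q_j(S)\le p_2\omega^2+C\tau .$$

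Suppose a maximizer lies outside $F$. Then either $S=F$ and $\omega=0$, or $(p_1-p_2)\omega^2\le2C\tau$. In both cases the maximum is at most $C_0\tau$ for a large enough $C_0$, and the algorithm stops. By induction, $S$ stays closed.

At termination $\omega^2\le C\tau$, so $\|b\|_{2,q}\le Cs\sqrt\tau$. Since $\widehat\beta-\beta=X_S^+\epsilon-b$, Lemma 1 applied to all closed sets completes the proof. □

At $q=2$, the sparsity oracle condition thus yields the rate $\sqrt{sk}$ in polynomial time once $k\gtrsim s^2\log d$. By Theorem 1, every convex selector has worst-case error at least of order $s\sqrt k$ on the same class.

## 6 Conclusions

In their own norms, the two group Dantzig bounds are minimax optimal for $d\ge s^3$. In stronger norms, they remain the best possible for convex selectors, in the sense of Theorem 1. Other estimators improve on them by a polynomial factor when groups are large. For the error of each group under restricted isometry, the known-support rate is reached at group size $s\log d$. It is reached in polynomial time at size $s^2\log d$, and the exponent $2$ is optimal under Assumption 1.

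We have not treated $d<s^3$, an unknown noise level, or lower bounds at the smallest sample size compatible with restricted isometry. Theorem 1 does not cover refitting or data-dependent tuning, although Theorems 2 and 3 do.
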